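# Limits of Nonseparable LP-Based Relaxations of Weakly Coupled Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

We consider discounted weakly coupled dynamic programs with $I$ subproblems, packing constraints, and an idle action. We ask how much the linear programming (LP) approach gains over the Lagrangian bound when its value function approximation contains all interactions among $k$ subproblems. For identical, randomly ordered subproblems that satisfy a controllability condition, the gain is $O(k^2)$, uniformly in $I$. This covers almost every restless bandit in which each state initially holds a fixed positive fraction of the arms. If such subproblems can instead be reset to any state at bounded cost and without using resources, the gain is $O(k)$. Both exponents are sharp, and the Lagrangian bound exceeds the optimal value by $\Omega(\sqrt I)$ on an open set of bandits. For nonidentical subproblems with resets and uniformly scaled data, any order $k=o(\sqrt I)$ gains only $o(\sqrt I)$. The results for resets extend, with high probability, to any $m$ basis functions that are fixed before the states are duplicated and randomly labeled, with $\log(mI)$ in place of $k$.

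*Subject classifications:* dynamic programming: approximate dynamic programming, Lagrangian relaxation; linear programming: lower bounds.

## 1. Motivation

A standard way to strengthen the LP relaxation of a 0-1 program, due to Sherali and Adams (1990), is to introduce products of up to $k$ variables. The relaxation becomes exact for large $k$, but it also becomes large. Its usefulness therefore depends on how much is gained at small orders.

The same question arises for weakly coupled dynamic programs. Adelman and Mersereau (2008) substitute an additively separable value function into the LP form of Bellman's equation. They prove that the resulting bound is at least as tight as the Lagrangian bound of Whittle (1988) and Hawkins (2003). The natural next step is to allow terms that depend on $k$ subproblems at a time. Let $H^k$ denote this bound, $H^\lambda$ the Lagrangian bound, and $H$ the optimal value. Then

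$$H\le\cdots\le H^2\le H^1\le H^\lambda. \tag{1}$$

We call $H^\lambda-H^k$ the *gain* of order $k$.

The closest earlier work concerns $k=1$. Brown and Zhang (2023) show under broad conditions that the gain is then bounded independently of the number $I$ of subproblems. Nadarajah and Cire (2025) give network formulations that match the separable bound. In contrast, $H^\lambda-H$ can grow with $I$ even when the multipliers depend on time. For finite-horizon bandits it is $O(\sqrt I)$ (Brown and Smith 2020), and this order is attained (Yan et al. 2024). Bertsimas and Niño-Mora (2000) propose a related hierarchy for bandits, which also relaxes the joint action set. The bound $H^k$ keeps that set exactly.

Because the $\sqrt I$ gap comes from random fluctuations, one might expect a few higher moments to capture much of it. Our main theorem shows that, for almost every restless bandit with identical, randomly ordered arms and an interior initial distribution,

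$$H^\lambda-Ck^2\le H^k\le H^\lambda,$$

where $C$ depends on neither $I$ nor $k$. Specifically, we provide

- this bound for all identical-subproblem models that satisfy a controllability condition (Theorem 1);
- the bound $Ck$ for identical subproblems with reset actions, and the bound $\varepsilon\sqrt I+C_\varepsilon k$ for nonidentical ones with resets and uniformly scaled data (Theorems 2 and 3);
- for problems with resets and randomly labeled states, a reduction from any $m$ basis functions to order $O(\log mI)$ (Theorem 4);
- two-state examples that attain both exponents, in which deleting actions that are never optimal lets order four close over 72% of the gap for large $I$ (Proposition 1);
- an open set of bandits with $H^\lambda-H=\Omega(\sqrt I)$ (Proposition 2).

The explanation is that the approximation must satisfy Bellman's inequality for poor actions as well as good ones. It is therefore bounded over a range of $\Theta(I)$ in the state counts. A low-degree polynomial bounded on that range is nearly linear at the scale $\sqrt I$ of the fluctuations.

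Several ideas come from elsewhere. Desai et al. (2012) emphasize that constraints at rarely visited states can degrade the LP approach. Symmetrization followed by inequalities of Markov or Bernstein type is the polynomial method of complexity theory (Minsky and Papert 1969, Paturi 1992). Lemma 2 absorbs an error term in the manner of Ehlich and Zeller (1964). Theorem 4 adapts the pattern matrix method of Sherstov (2011), and its conclusion resembles the reduction of Chan et al. (2016) from general linear programs to the Sherali–Adams hierarchy.

## 2. Weakly Coupled Dynamic Programs

### 2.1. Problem Description and Notation

Subproblem $i\in\{1,\dots,I\}$ has the following data:

- A finite state space $S_i$ and finite action sets.
- Transition laws $p_i(\cdot\mid s_i,a_i)$. Transitions are independent across subproblems.
- Rewards with $|r_i(s_i,a_i)|\le R$.
- Resource use $\mathbf D_i(s_i,a_i)\in\mathbb R_+^N$. Every state has an *idle* action that uses no resources.

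A joint action is feasible if $\mathbf D(s,a)=\sum_i\mathbf D_i(s_i,a_i)\le I\mathbf b$, where $\mathbf b\ge0$. Rewards add across subproblems and are discounted by $\beta\in(0,1)$. Let $\mathcal L$ be the Bellman operator, $J$ the optimal value function, and $H=\alpha\cdot J$ for an initial distribution $\alpha$. Put $L=R/(1-\beta)$, so that $|J|\le LI$.

We write $\|\cdot\|$ for the $\ell_1$ norm. The positive constants $C$ and $c$ may change from line to line. They never depend on $I$, $k$, or the initial state.

### 2.2. LP-Based Relaxations

For a linear space $U$ of functions on the joint state space, define

$$H^U=\inf\{\alpha\cdot V_0:\ V_t\ge\mathcal LV_{t+1}\ \text{for } t\ge0,\quad V_t\in U\ \text{for }t\ge1\}, \tag{2}$$

where the infimum is over uniformly bounded sequences. Iterating the constraint gives $V_t\ge J\ge-LI$.

For $k\ge1$, let $U_k$ be the span of the functions that depend on at most $k$ subproblems, and write $H^k=H^{U_k}$. Adelman and Mersereau take $k=1$ and require all the $V_t$ to be equal. Allowing time dependence can only decrease (2), so our lower bounds also apply to the stationary formulation.

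### 2.3. Lagrangian Relaxation

Dualize the period-$t$ constraints with multipliers $\lambda_t\ge0$, finitely many of them nonzero. Let $H^\lambda$ be the infimum of the resulting bounds. The Lagrangian value functions are separable and feasible in (2), which gives (1).

We use the standard primal description of this bound (cf. Bertsimas and Mišić 2016). It is the maximum reward of $I$ independent randomized Markov policies, one per subproblem, that satisfy the linking constraints in expectation in every period. This follows by applying LP duality to the first $T$ periods and then letting $T\to\infty$, using compactness.

### 2.4. Identical Subproblems

Suppose that all subproblems share the same $d$ states and the same data. Constants may then depend on these data, $\mathbf b$, and $\beta$.

Let $\Delta$ be the simplex in $\mathbb R^d$, let $x(s)\in\Delta$ be the empirical distribution of $s$, and let $\Delta_I$ be the set of its possible values. For identical subproblems we always take $\alpha$ to be uniform on $\{s:x(s)=x\}$, and we write $H^k(x)$, $H^\lambda(x)$, and $H(x)$. Thus the initial counts are given and the order is random.

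Index state-action pairs by $j=(\sigma,a)$, and define

$$Y(x)=\Big\{y\ge0:\ \sum_ay_{\sigma a}=x_\sigma\ \ \forall\sigma,\quad\sum_j\mathbf D_jy_j\le\mathbf b\Big\},\qquad Py=\sum_jy_jp_j.$$

Then $H^\lambda(x)=IF(x)$, where

$$F(x)=\max_{y\in Y(x)}\{r\cdot y+\beta F(Py)\}. \tag{3}$$

We have $|F|\le L$ and $|F(x)-F(x')|\le L\|x-x'\|$. For the latter, start from $x'$, let the mass $\min(x,x')$ follow an optimal policy for $x$, and let the rest idle.

For $x\in\Delta_I$, the feasible joint actions correspond to $Y_I(x)=\{y\in Y(x):Iy\text{ is integral}\}$. Let $X_y$ be the next empirical distribution under such an action.

Any $y\in Y(x)$ has a *rounding* $\hat y\in Y_I(x)$ with $\|\hat y-y\|\le C/I$: round the nonidle entries down and let the remainder idle. By Hoeffding's inequality, $Z=X_{\hat y}-Py$ satisfies, for each fixed $a\ge0$,

$$\|\mathbb EZ\|\le C/I,\qquad\mathbb E\big[\|Z\|^je^{a\sqrt I\|Z\|}\big]\le C_aI^{-j/2},\quad j=1,2,3. \tag{4}$$

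Finally, averaging a feasible solution of (2) with $U=U_k$ over permutations of the subproblems preserves feasibility and the objective. We may therefore assume $V_t(s)=Iv_t(x(s))$, where

$$v_t(x)\ge r\cdot y+\beta\,\mathbb Ev_{t+1}(X_y),\qquad x\in\Delta_I,\ y\in Y_I(x). \tag{5}$$

For $t\ge1$, $v_t$ is a polynomial of degree at most $k$. Indeed, the averaged indicator of a pattern on at most $k$ coordinates is proportional to a product of falling factorials of the counts.

## 3. Comparing the Relaxations

### 3.1. Steerable Problems

Let $E\subseteq\mathbb R^d$ be the span of the differences $e_{\sigma'}-e_{\sigma''}$ of unit vectors, where $\sigma'$ and $\sigma''$ are possible successors of a common state under any of its actions. For fixed $x$, the set $PY(x)$ and all outcomes of all $X_y$ lie in a single translate of $E$.

**Definition.** A problem with identical subproblems is *steerable on* a nonempty closed set $G\subseteq\Delta$ if there is $\rho>0$ such that, whenever $\operatorname{dist}(x,G)<\rho$,

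1. some maximizer $y^*$ in (3) has $Py^*\in G$; and
2. $PY(x)$ contains a Euclidean ball of radius $\rho$ in the affine space $Py^*+E$.

The ball need not be near $Py^*$, and the actions that reach it may be far from optimal.

**Theorem 1.** *If the problem is steerable on $G$, there is a constant $C$ such that $H^\lambda(x)-H^k(x)\le Ck^2$ for all $I$, all $k\ge1$, and all $x\in G\cap\Delta_I$.*

We prove the theorem in §3.2. Its main application is to restless bandits, in which each arm is active or passive and at most $bI$ arms are active, with $b>0$.

**Corollary 1.** *Consider a restless bandit with identical arms. Suppose that the passive and active transition matrices $P^0,P^1$ have positive entries and that $P^1-P^0$ has rank $d-1$. These conditions hold for Lebesgue-almost every pair of matrices. For each $\eta>0$, there is $C$ such that $H^\lambda(x)-H^k(x)\le Ck^2$ whenever all entries of $x\in\Delta_I$ are at least $\eta$.*

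**Proof.** Decrease $\eta$ below every transition probability, and let $G=\{x\in\Delta:x\ge\eta\}$. Every $Py$ lies in $G$. If $\operatorname{dist}(x,G)<\eta/2$, every vector of active masses in $[0,\min(\eta/2,b/d)]^d$ is feasible. The rows of $P^1-P^0$ span $E$, so the image of this cube contains a ball of fixed radius. The hypotheses fail only on the zero set of a nonzero polynomial. □

### 3.2. Comparing the Bounds

We begin with a weighted form of the Markov and Bernstein inequalities.

**Lemma 1.** *Let $q$ be a polynomial of degree at most $k$ in $\ell$ variables. Suppose that $|q(u)|\le1+K\|u\|$, either on $[-1,1]^\ell$ with $K=k$, or on $[0,1]^\ell$ with $K=k^2$. Then each monomial of degree $j\ge1$ has a coefficient of modulus at most $(CK/j)^j$, where $C$ depends only on $\ell$. Consequently, for all $z$,*

$$\|\nabla q(0)\|\le CK,\qquad|q(z)-q(0)-\nabla q(0)\cdot z|\le CK^2\|z\|^2e^{CK\|z\|}.$$

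**Proof.** First let $\ell=1$, and allow complex coefficients. In the two cases consider, respectively,

$$\frac{e^{\mathrm ik\theta}q(\sin\theta)}{1-\mathrm ik\theta}\qquad\text{and}\qquad\frac{e^{2\mathrm ik\theta}q(\sin^2\theta)}{(1-\mathrm ik\theta)^2}.$$

Each function is bounded and analytic in the upper half-plane, and has modulus at most $\sqrt2$ on the real line. By the maximum principle, the same bound holds in the half-plane. The lower half-plane is treated symmetrically.

Every complex $w$ equals $\sin\theta$ for some $\theta$ with $|\operatorname{Re}\theta|\le\pi/2$. Because $|w|^2=\sin^2(\operatorname{Re}\theta)+\sinh^2(\operatorname{Im}\theta)$, we have $|\theta|\le\pi|w|/2$. Hence $|q(z)|\le\sqrt2e^{\pi k|z|}$ in the first case, and $|q(z)|\le\sqrt2e^{2\pi k\sqrt{|z|}}$ in the second. Both bounds are at most $Ce^{\pi K|z|}$.

For general $\ell$, use $1+K\|u\|\le\prod_l(1+K|u_l|)$ and treat one variable at a time. This gives $|q(z)|\le Ce^{\pi K\|z\|}$ on $\mathbb C^\ell$. Cauchy's estimate on the polydisc of radius $j/K$ bounds the coefficients, and summing over monomials gives the remaining claims. □

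The next lemma says that a low-degree polynomial assigns little cost to one period of randomness.

**Lemma 2.** *Let $x\in\Delta_I$, $y^*\in Y(x)$, and $x^*=Py^*$. Suppose that $PY(x)$ contains a ball of radius $\rho$ in $x^*+E$. If a polynomial $q$ of degree at most $k$ and a number $\delta$ satisfy*

$$q(\xi)\ge\delta-\|\xi-x^*\|\quad(\xi\in\Delta_I),\qquad\mathbb Eq(X_y)\le\|y-y^*\|\quad(y\in Y_I(x)), \tag{6}$$

*then $\delta\le Ck^2/I$.*

**Proof.** Put $K=k^2$ and assume $\delta\ge0$. Applying (6) and (4) to the rounding of $y^*$ gives $\delta\le C/\sqrt I$. It gives $\delta\le C/I$ if $E=\{0\}$. We may thus assume that $\ell=\dim E\ge1$ and $K^2\le cI$, where $c\le1$ is chosen below. Define

$$B=PY(x),\qquad w(\xi)=1+K\|\xi-x^*\|,\qquad M=\max_{\xi\in B}|q(\xi)|/w(\xi).$$

*Step 1: Expansion around a point of $B$.* Fix $\xi\in B$, and let $o$ be the center of the ball. Choose an orthonormal basis $f_1,\dots,f_\ell$ of $E$ in which $o-\xi$ has nonnegative coordinates. Let $A:\mathbb R^\ell\to E$ have columns $(o+\rho f_l-\xi)/\ell$.

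In this basis, $A$ has bounded entries and determinant at least $(\rho/\ell)^\ell$, so $\|A^{-1}\|\le C$. For $u\in[0,1]^\ell$, convexity gives $\xi+Au\in B$, and hence $|q(\xi+Au)|\le2Mw(\xi)(1+K\|u\|)$. Lemma 1 yields, for all $z\in E$,

$$\begin{aligned}|\nabla q(\xi)\cdot z|&\le CMw(\xi)K\|z\|,\\|q(\xi+z)-q(\xi)-\nabla q(\xi)\cdot z|&\le CMw(\xi)K^2\|z\|^2e^{CK\|z\|}.\end{aligned} \tag{7}$$

*Step 2: A bound on $M$.* Hoffman's (1952) theorem states that the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation. The constant depends only on the constraint matrix. Thus some $y\in Y(x)$ has $Py=\xi$ and $\|y-y^*\|\le C\|\xi-x^*\|$. By (4) and (7),

$$|\mathbb Eq(X_{\hat y})-q(\xi)|\le CMw(\xi)K^2/I. \tag{8}$$

The two inequalities in (6) give

$$|\mathbb Eq(X_{\hat y})|\le C\|\xi-x^*\|+C/\sqrt I\le Cw(\xi)/K.$$

Dividing by $w(\xi)$ and maximizing over $\xi$, we obtain $M\le C/K+CMK^2/I$. For small $c$, this implies $M\le C/K$.

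*Step 3: Evaluation near $x^*$.* Take $\xi=x^*$ and $y=y^*$. Then (6) and (8) give $q(x^*)\le CK/I$. Now round the expected transition counts of each state-action group under $\hat y$. This produces a possible outcome $\hat x$ of $X_{\hat y}$ with $\|\hat x-x^*\|\le C/I$. By (7), $q(\hat x)\le CK/I$. The first inequality in (6), applied at $\hat x$, completes the proof. □

**Proof of Theorem 1.** Take a feasible solution in the form (5), and define

$$\varphi(x)=F(x)-(2L/\rho)\operatorname{dist}(x,G),\qquad\varepsilon=\sup_{t\ge0,\ x\in\Delta_I}\big(\varphi(x)-v_t(x)\big)\le2L.$$

Let $\Lambda\ge R/\beta$ be a Lipschitz constant for $\varphi$. Fix $t$ and $x$. If $\operatorname{dist}(x,G)\ge\rho$, then $\varphi(x)\le-L\le v_t(x)$.

Otherwise, take a maximizer $y^*$ with $x^*=Py^*\in G$, and put

$$\zeta=F(x)-v_t(x),\qquad q=\big(v_{t+1}-F(x^*)+\zeta/\beta\big)/\Lambda.$$

Because $F(x)=r\cdot y^*+\beta F(x^*)$, constraint (5) gives the second inequality in (6). Because $v_{t+1}\ge\varphi-\varepsilon$ and $\varphi(x^*)=F(x^*)$, the first inequality holds with $\delta=(\zeta/\beta-\varepsilon)/\Lambda$. Lemma 2 now gives

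$$\varphi(x)-v_t(x)\le\zeta\le\beta\varepsilon+Ck^2/I.$$

Therefore $\varepsilon\le\max\{0,\beta\varepsilon+Ck^2/I\}$, and so $\varepsilon\le Ck^2/((1-\beta)I)$. On $G$ we have $\varphi=F$, which proves the theorem. □

## 4. Problems with Reset Actions

A problem *has resets* if, for every $i$ and all $\sigma,\sigma'\in S_i$, some action in state $\sigma$ uses no resources and leads to $\sigma'$ with certainty. The cost of a reset is included in the bound $R$. It may be so high that resets are never optimal.

### 4.1. Identical Subproblems

Given jointly random laws $y_1',\dots,y_n'$, consider drawing the laws and then drawing independent coordinates from them. A random vector $W$ *imitates* these laws if every set of at most $k$ of its coordinates has the same distribution as in that experiment. Functions in $U_k$ then have equal expectations in the two experiments. Imitation is preserved by concatenating independent blocks, and by applying independent random maps to the coordinates.

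**Lemma 3.** *Let $\pi$ be a law with full support on a finite set $\Omega$, and let $n,k\ge1$. There are a random law $\pi'$ on $\Omega$ and an exchangeable $W\in\Omega^n$ that imitates $(\pi',\dots,\pi')$, such that*

$$\mathbb E\|\pi'-\pi\|+\mathbb E\|x(W)-\pi\|\le Ck/n. \tag{9}$$

*Here $C$ depends only on $\pi$.*

**Proof.** If $k\ge c\sqrt n$, take $\pi'=\pi$ and independent coordinates. Assume $k<c\sqrt n$, and write $\Omega=\{0,\dots,\ell\}$.

For a polynomial $q$ of degree at most $k$, let $Bq(\pi')$ be its expectation at the empirical distribution of $n$ independent draws from $\pi'$. This is a polynomial of degree at most $k$ in $\pi'$. For exchangeable $W$, imitation means that $\mathbb Eq(x(W))=\mathbb EBq(\pi')$ for all such $q$. By the minimax theorem, the smallest possible left side of (9) is

$$\sup_q\Big\{\min_\xi\big[q(\xi)+\|\xi-\pi\|\big]+\min_{\pi'}\big[\|\pi'-\pi\|-Bq(\pi')\big]\Big\},$$

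where $\xi$ ranges over empirical distributions. Add a constant to $q$ so that the second minimum is zero, and call the first minimum $\delta$. We may assume $\delta\ge0$. Then

$$Bq(\pi)\le0,\qquad|Bq(\pi')|\le\|\pi'-\pi\|+C/\sqrt n.$$

Write $Bq=\sum_\gamma c_\gamma u^\gamma$ in the coordinates $u_l=\pi_l'-\pi_l$, $l=1,\dots,\ell$. Lemma 1, applied to a small cube centered at $u=0$, gives $|c_\gamma|\le(C/k)(Ck/j)^j$ for $|\gamma|=j\ge1$.

For a sample $w\in\Omega^n$, put $v_{il}=\mathbf 1\{w_i=l\}-\pi_l$ and

$$m_\gamma(w)=\frac{\gamma!\,(n-j)!}{n!}\,[z^\gamma]\prod_{i=1}^n(1+z\cdot v_i),$$

where $[z^\gamma]$ extracts a coefficient. Under independent draws from $\pi'$, $m_\gamma$ has expectation $u^\gamma$. The multinomial probabilities are linearly independent functions of $\pi'$. It follows that $q(x(w))=\sum_\gamma c_\gamma m_\gamma(w)$ for every $w$.

Choose $w$ so that each count is within one of $n\pi_l$. Then $|m_\gamma|\le1/n$ for $j=1$. For $j\ge2$, take $|z_l|=\sqrt{j/n}$ for every $l$. The inequality $|1+a|\le e^{\operatorname{Re}a+|a|^2/2}$ bounds the product by $e^{\ell+2j}$. The factorial ratio is at most $(j/n)^j$, so Cauchy's estimate gives $|m_\gamma|\le(Cj/n)^{j/2}$.

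There are at most $\ell^j$ indices of degree $j$. Hence, for small $c$,

$$\delta\le q(x(w))+\frac Cn\le\frac Cn+\frac Ck\sum_{j\ge2}\Big(\frac{Ck}{\sqrt n}\Big)^j\le\frac{Ck}n.\qquad\square$$

Resets can turn $\pi$ into $\pi'$ cheaply, because for some law $\pi''$,

$$\pi'=(1-\omega)\pi+\omega\pi'',\qquad\omega=\min\{1,\ \|\pi'-\pi\|/\min\nolimits_l\pi_l\}. \tag{10}$$

**Theorem 2.** *For identical subproblems with resets, $H^\lambda(x)-H^k(x)\le Ck$ for all $I$, all $k\ge1$, and all $x\in\Delta_I$.*

**Proof.** We show that (6) implies $\delta\le Ck/I$ for every $x$. The proof of Theorem 1 then applies with $G=\Delta$.

Round $y^*$ to $\hat y$. Apply Lemma 3 independently to each nonempty group $j$, with $n=I\hat y_j$ and with $\pi=p_j$ restricted to its support. After drawing $\pi_j'$, switch each member of the group independently, with probability $\omega_j$, to a reset whose target has law $\pi_j''$.

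The resulting random action $y$ is always feasible, and $\mathbb E\|y-y^*\|\le Ck/I$. The concatenation $W$ of the vectors from Lemma 3 imitates the next-state laws, and $\mathbb E\|x(W)-x^*\|\le Ck/I$. Because $q(x(\cdot))\in U_k$,

$$\delta-Ck/I\le\mathbb Eq(x(W))=\mathbb Eq(X_y)\le Ck/I.\qquad\square$$

### 4.2. Nonidentical Subproblems

We now allow all subproblems to differ, with no bound on their numbers of states.

**Lemma 4.** *Let $\mathcal K$ be a compact subset of a Hilbert space, and let $\varepsilon>0$. Let $y_1,\dots,y_I$ be laws on finite sets, and let $h_i$ map these sets into $\mathcal K$. There are random laws $y_i'=(1-\omega_i)y_i+\omega_iy_i''$ and a vector $W$ that imitates them, with $W_i$ in the support of $y_i$, such that*

$$\mathbb E\sum_i\omega_i\le C_\varepsilon k,\qquad\mathbb E\Big\|\sum_i\big(h_i(W_i)-\mathbb E_{y_i}h_i\big)\Big\|_2\le\varepsilon\sqrt I+C_\varepsilon k.$$

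*Here $C_\varepsilon$ depends only on $\mathcal K$ and $\varepsilon$.*

**Proof.** Take a finite $\varepsilon/2$-net of $\mathcal K$, of size $\nu$. Assign each outcome the net point nearest to its value under $h_i$. Represent $y_i$ as the law of $f_i(u)$, with $u$ uniform on $[0,1]$, so that outcomes with the same net point occupy an interval.

Cut $[0,1]$ into $M$ equal cells. The *profile* of $i$ lists the net points at the cell midpoints. Group the subproblems by profile, which gives at most $\nu^M$ groups. Write $h_i(f_i(u))$ as the profile entry for the cell of $u$ plus an error $e_i(u)$. The error is bounded, and $\|e_i\|_2\le\varepsilon/2$ outside at most $\nu$ cells.

Apply Lemma 3 independently in each group, with $\pi$ uniform on the cells. Draw $u_i$ uniformly in the resulting cell and set $W_i=f_i(u_i)$. Define $y_i'$ and $y_i''$ from (10) through the same map. This gives imitation and the bound on $\sum_i\omega_i$.

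Condition on the empirical distribution of cells in every group. Consider a group of size $n$ with empirical distribution $\xi$. The conditional mean of its sum $\sum h_i(W_i)$ is within $Cn\|\xi-\pi\|$ of $\sum\mathbb E_{y_i}h_i$. Its profile entries have a fixed sum, so only the errors contribute to the variance.

For a uniform permutation $\tau$ of $n\ge2$ items, Hoeffding's (1951) variance formula gives

$$\operatorname{Var}\sum_ia_{i\tau(i)}\le\frac1{n-1}\sum_{i,j}\|a_{ij}\|_2^2.$$

After adding the independent variation within cells, the conditional variance of the group is at most

$$2\sum_i\mathbb E\big[\|e_i\|_2^2\mid\xi\big]\le2n\big(\varepsilon^2/4+C\nu/M+C\|\xi-\pi\|\big).$$

This bound also holds for $n=1$. Choose $M$ so that $C\nu/M\le\varepsilon^2/4$. By (9), the expected total bias is at most $C_\varepsilon k$, and the expected total conditional variance is at most $\varepsilon^2I+C_\varepsilon k$. The Cauchy–Schwarz inequality completes the proof. □

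**Theorem 3.** *Suppose that the problem has resets and that every nonzero entry of every $\mathbf D_i$ lies in $[1,\bar D]$. For every deterministic initial state, every $k\ge1$, and every $\varepsilon>0$,*

$$H^\lambda-H^k\le\varepsilon\sqrt I+C_\varepsilon k,$$

*where $C_\varepsilon$ depends only on $\varepsilon,R,\beta,N$, and $\bar D$.*

**Proof.** Fix the optimal independent policies of §2.3. For a state-action pair $z_i$, let $h_{it}(z_i)$ be the sequence whose $\tau$th entry is $\beta^{\tau/2}$ times the expectation of $(r_i,\mathbf D_i)$ in period $t+\tau$, given $z_i$ in period $t$. These sequences lie in a fixed compact subset of $\ell_2$.

For a sequence $h=(\beta^{\tau/2}(r_\tau,\mathbf D_\tau))_{\tau\ge0}$, define

$$\Psi(h)=\sum_{\tau\ge0}\beta^\tau\big[r_\tau-2R\|(\mathbf D_\tau-I\mathbf b)^+\|\big],\qquad\Phi_t(z)=\Psi\Big(\sum_ih_{it}(z_i)\Big).$$

By Cauchy–Schwarz, $\Psi$ is $C$-Lipschitz in the $\ell_2$ norm.

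Let $(V_t)$ be feasible in (2). Let $e\le2LI$ be the supremum of $\Phi_t(z)-V_t(s)$ over all $t$ and all $z=(s,a)$, feasible or not. Fix $t$ and $z$. Put $\chi=\|(\mathbf D(z)-I\mathbf b)^+\|$, and let $y_i$ be the law of the next pair of subproblem $i$. Then

$$\Phi_t(z)=r(z)-2R\chi+\beta\,\Psi\Big(\sum_i\mathbb E_{y_i}h_{i,t+1}\Big).$$

We can make $a$ feasible by replacing at most $\chi+N$ of its components with randomized resets that have the same transition laws. Next, apply Lemma 4 to $y_i$ and $h_{i,t+1}$, and reset subproblem $i$ with probability $\omega_i$ to a state drawn from $y_i''$. Averaging Bellman's inequality over this random action, and using imitation, gives

$$\begin{aligned}V_t(s)&\ge r(z)-2R(\chi+N+C_\varepsilon k)+\beta\big(\mathbb E\Phi_{t+1}(W)-e\big)\\&\ge\Phi_t(z)-\beta e-C(\varepsilon\sqrt I+C_\varepsilon k).\end{aligned}$$

Hence $e\le C(\varepsilon\sqrt I+C_\varepsilon k)/(1-\beta)$.

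Finally, apply Lemma 4 to the laws of the initial pairs. The state part of $W$ is then the initial state $s$, so $V_0(s)\ge\mathbb E\Phi_0(W)-e$. The policies satisfy the constraints in expectation, so $\Psi(\sum_i\mathbb Eh_{i0})=H^\lambda$. The result follows after rescaling $\varepsilon$. □

### 4.3. Arbitrary Basis Functions

No lower bound can cover every basis tailored to the instance, because $J$ itself is a one-function basis. We therefore fix the basis before the states are named.

Given a problem with resets, give subproblem $i$ a set of $2|S_i|$ labels and a two-to-one map $\kappa_i$ from labels to states. A label has the actions, rewards, and resource use of its state. The initial label, and the label after each transition, is uniform on the two labels of the corresponding state. In addition, each reset may be aimed at either label, for the same reward. This *relabeled problem* has the same $H$ and $H^\lambda$ as the original.

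**Theorem 4.** *Consider a problem with resets and $I\ge2$. Fix an $m$-dimensional space $U$ of functions of the labels, and then draw the maps $\kappa_i$ independently and uniformly. With probability at least $1-1/I$,*

$$H^U\ge H^k-C,\qquad k=\lceil\log_2(mI^6)\rceil.$$

*Here $H^U$ refers to the relabeled problem, $H^k$ refers to the original, and $C$ depends only on $R$ and $\beta$.*

Thus the gain is $O(\log mI)$ in the setting of Theorem 2. In the setting of Theorem 3, a gain of order $\sqrt I$ requires $2^{\Omega(\sqrt I)}$ such basis functions.

**Proof.** Truncate the original order-$k$ program by keeping the constraints for $t<I$ and setting $V_I=0$. Its value $h$ is at least $H^k-\beta^ILI$. To see this, add $\beta^{I-t}LI$ to $V_t$ for $t\le I$, and continue with the constant $LI$.

LP duality gives probability distributions $\mu_0,\dots,\mu_{I-1}$ on feasible state-action pairs with $\sum_t\beta^t\mathbb E_{\mu_t}r=h$. The state marginal of $\mu_0$ is $\alpha$. For $1\le t<I$, let $\psi_t$ be the state marginal of $\mu_t$ minus the next-state law under $\mu_{t-1}$. Then $\psi_t$ annihilates $U_k$, and $\|\psi_t\|\le2$. None of these objects depends on $\kappa$.

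For a function $V$ of the labels, let $AV(s)$ be its average over the $2^I$ label vectors that represent $s$. If $(V_t)$ is feasible in the relabeled problem, then $(AV_t)$ satisfies the original Bellman inequalities. Weighting these by $\beta^t\mu_t$ gives

$$\alpha\cdot AV_0\ge h-\beta^ILI-\sum_{t=1}^{I-1}\beta^t\psi_t\cdot AV_t. \tag{11}$$

Because $H^k\le LI$, we may assume that the left side is at most $LI$. Resets give $\beta\max V_{t+1}\le\min V_t+RI$. Together with $V_t\ge-LI$, this implies $\beta^t\|V_t\|_\infty\le2LI$ for $t\ge1$.

Now use the inner product of the uniform distribution on labels. For each $i$, choose an orthonormal basis that contains the constant function. For fixed $s_i$, the set $\kappa_i^{-1}(s_i)$ is a uniformly random pair of labels. The averages of distinct basis functions over this pair are orthogonal random variables. For a nonconstant basis function, the average has second moment

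$$\frac12\Big(1-\frac1{2|S_i|-1}\Big)\le\frac12.$$

Expanding in the product basis therefore gives $\mathbb E_\kappa(A\phi(s))^2\le2^{-k}\|\phi\|_2^2$ whenever $\phi$ is orthogonal to all functions of order $k$.

Let $\phi_1,\dots,\phi_m$ be an orthonormal basis of $U$, and put $Z_t^2=\sum_l(\psi_t\cdot A\phi_l)^2$. The order-$k$ part of $\phi_l$ contributes nothing, because $A$ maps it into $U_k$. Minkowski's inequality gives $\mathbb EZ_t^2\le4m2^{-k}\le4I^{-6}$. By Markov's inequality, $\sum_tZ_t\le2/I$ with probability at least $1-1/I$.

For every $V\in U$ we have $|\psi_t\cdot AV|\le Z_t\|V\|_\infty$. On this event, the sum in (11) is therefore at most $4L$, and $H^U\ge H^k-4L-2LI\beta^I$. □

## 5. Analysis of Relaxation Gaps

### 5.1. Examples in Which the Exponents Are Attained

Let each subproblem have states $\{0,1\}$. Let $I$ be even and $b=1/2$, and start with half of the subproblems in each state. Idling earns nothing. In state 1, a subproblem may be *served*, which uses one unit of the resource and earns 1. After either action, the next state is uniform. We consider three versions:

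- **Version A** has no other actions.
- **Version B** adds a repair action in state 0 that uses one unit, costs 1, and leads to state 1. This is a restless bandit.
- **Version C** adds resets to Version A, at cost 1 each.

Let $z$ be the number of subproblems in state 1, minus $I/2$. Bellman's equation is solved by $\min(z,0)$ plus a constant. Indeed, an added action then raises the expected next value by at most $1/2$, so it is never optimal. The same reasoning applies to (3). In particular, Version B is steerable on $\{(1/2,1/2)\}$.

Let $Z$ be a centered $\operatorname{Bin}(I,1/2)$ variable. In all three versions,

$$H^\lambda=\frac I{2(1-\beta)},\qquad H^\lambda-H=\frac\beta{1-\beta}\,\frac{\mathbb E|Z|}2\sim\frac\beta{1-\beta}\sqrt{\frac I{8\pi}}. \tag{12}$$

**Proposition 1.** *In Version A, $H^\lambda-H^4\ge\frac\beta{1-\beta}\sqrt{I/48}$, which is asymptotically a fraction $\sqrt{\pi/6}>0.72$ of the gap (12). For all large $I$ and all $k\ge3$,*

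$$H^\lambda-H^k=\begin{cases}\Theta(\min\{k^2,\sqrt I\})&\text{in Version B},\\\Theta(\min\{k,\sqrt I\})&\text{in Version C}.\end{cases}$$

**Proof.** The upper bounds follow from Theorems 1 and 2 and from (12).

For the lower bounds, consider a joint action that uses $u$ repairs or resets. The next value $Z'$ of $z$ has $|\mathbb EZ'|\le u/2$ and variance $(I-u)/4$. Suppose that a polynomial $g$ of degree at most $k$ satisfies

$$g(0)=0,\qquad g(z)\le|z|/2\ \text{ for }|z|\le I/2,\qquad\mathbb Eg(Z')+3u/4\ge\eta\ \text{ for every action}. \tag{13}$$

The immediate reward is at most $I/2+z/2-g(z)-u$. Hence the stationary function

$$V=\frac{I/2-\beta\eta}{1-\beta}+\frac z2-g(z)$$

is feasible in (2), and the gain is at least $\beta\eta/(1-\beta)$.

In Version A, use the fourth-moment polynomial of Berger (1997),

$$g(z)=\frac{3z^2}{4a}-\frac{z^4}{4a^3},\qquad a=\frac{\sqrt{3I}}2.$$

The bound $g\le|z|/2$ follows from $(w-1)^2(w+2)\ge0$ at $w=|z|/a$. Here $u=0$ and $\mathbb EZ^4\le3(I/4)^2$, so (13) holds with $\eta=\sqrt{I/48}$.

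In Version B, let $n=\lfloor(k-1)/2\rfloor$ and $K=n^2$. With $T_n$ the Chebyshev polynomial, put

$$h(z)=1-T_n(1-4z/I),\qquad g(z)=z\,h(z)\big(1+h(z)\big)/12.$$

For $0\le z\le I/2$ we have $0\le h\le2$, so $0\le g\le z/2$. For $z<0$, the inequality $h(1+h)\ge-1/4$ gives $g\le|z|/48$.

In Version C, let $K$ be the largest odd integer below $k$, and put $g(z)=(z/2)\sin(K\arcsin(2z/I))$. This is a polynomial of degree $K+1$, and $|g|\le|z|/2$ for $|z|\le I/2$.

In both versions, Lemma 1 applied to $g(z)/z$ gives

$$\Big|g(z)-\frac{c_0Kz^2}I\Big|\le\frac{CK^2|z|^3}{I^2}e^{CK|z|/I}, \tag{14}$$

with $c_0=1/3$ and $c_0=1$, respectively. The gain is nondecreasing in $k$, so it suffices to treat $K\le c\sqrt I$ with $c$ small. We verify (13) with $\eta=K/48$.

*Case 1: $u\le\sqrt I$.* We have $\mathbb E(Z')^2\ge I/8$. By (14) and (4),

$$\mathbb Eg(Z')\ge K/24-CK^2/\sqrt I\ge K/48.$$

*Case 2: $u>\sqrt I$.* In Version C, $\mathbb Eg(Z')\ge-\mathbb E|Z'|/2\ge-u/2$. In Version B, $g(Z')$ is negative only if $Z'<0$. In that event $|Z'|\le|Z'-\mathbb EZ'|$, because $\mathbb EZ'\ge0$. Thus (14) and (4) give $\mathbb Eg(Z')\ge-CK^2/\sqrt I\ge-u/2$. In both versions,

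$$\mathbb Eg(Z')+3u/4\ge\sqrt I/4\ge K/48.\qquad\square$$

Version A shows that Theorem 1 fails without a controllability assumption. Version C also shows that the $O(\log mI)$ bound is sharp up to a factor of $\log I$, in the range $3\le k\le\sqrt I$. The order-$k$ functions of its labels form a space of dimension at most $(4I+1)^k$, and this space contains the function $V$ above for every labeling.

### 5.2. An Open Set on Which the Lagrangian Gap Grows

Corollary 1 would say little if the Lagrangian gap were bounded for almost every bandit. This is not the case.

**Proposition 2.** *There is a nonempty open set of two-state restless bandits and interior initial distributions $x$ that satisfy the hypotheses of Corollary 1 and have $H^\lambda(x)-H(x)\ge c\sqrt I$ for all large $I$ with $x\in\Delta_I$. On this set, order $k=o(I^{1/4})$ closes a vanishing fraction of the gap.*

**Proof.** Identify a distribution with its mass in state 1. Let $b=1/2$ and $x=1/8$. Let the next state be 1 with probability $0.4$ when passive and $0.8$ when active. Activation earns 1 in state 1 and $-\beta/5$ in state 0, and passive arms earn nothing. Fix a small $\beta$, and then let all the data vary in a sufficiently small neighborhood.

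Let $w$ and $u$ be the active masses in states 1 and 0. At any distribution $\xi$, the objective in (3) is $w$ plus an $O(\beta)$-Lipschitz function of $y$. A maximizer therefore has $w=\min(\xi,b)$ and $u\in[0,(b-\xi)^+]$. It follows that $F(\xi)-\min(\xi,b)$ is $O(\beta)$-Lipschitz.

Choose $\theta$, which is close to $1/2$, so that $r\cdot y+\beta\theta Py$ does not depend on $u$. Then

$$F(\xi)\le F(b)+\theta(\xi-b)-|\xi-b|/4\qquad\text{for all }\xi.$$

On $Y(x)$, the function $r\cdot y+\beta[F(b)+\theta(Py-b)]$ increases in $w$ and does not depend on $u$. At $w=x$, the mean $Py$ ranges from about $0.45$ to about $0.6$ as $u$ varies. The maximum is thus attained at a point with $Py=b$, where it is at most $F(x)$. Because $J(s)\le IF(x(s))$,

$$\frac{H(x)}I\le\max_{y\in Y_I(x)}\{r\cdot y+\beta\,\mathbb EF(X_y)\}\le F(x)-\frac\beta4\min_{y\in Y_I(x)}\mathbb E|X_y-b|.$$

Finally, $IX_y$ is a sum of independent Bernoulli variables whose parameters are bounded away from 0 and 1. The Berry–Esseen theorem gives $\mathbb E|X_y-b|\ge c/\sqrt I$, uniformly in $y$. □

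## 6. Concluding Remarks

For the identical-subproblem models of Theorems 1 and 2, every fixed order of interaction stays within a constant of the Lagrangian bound. The closeness of the two relaxations in these models is therefore not a consequence of separability. The examples also show that the LP-based bound is sensitive to the formulation. Removing actions that are never optimal can raise the gain at order four from $O(1)$ to $\Omega(\sqrt I)$ without changing $H$ or $H^\lambda$.

Our results concern bounds and do not compare the associated greedy policies. They also leave room for basis functions designed from knowledge of the instance. We do not know whether Theorem 1 has an analogue for nonidentical subproblems without resets.

## References

Adelman, D., A. J. Mersereau. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.* 56(3) 712–727.

Berger, B. 1997. The fourth moment method. *SIAM J. Comput.* 26(4).

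Bertsimas, D., V. V. Mišić. 2016. Decomposable Markov decision processes: A fluid optimization approach. *Oper. Res.* 64(6) 1537–1555.

Bertsimas, D., J. Niño-Mora. 2000. Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Oper. Res.* 48(1).

Brown, D. B., J. E. Smith. 2020. Index policies and performance bounds for dynamic selection problems. *Management Sci.* 66(7) 3029–3050.

Brown, D. B., J. Zhang. 2023. On the strength of relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.* 71(6) 2374–2389.

Chan, S. O., J. R. Lee, P. Raghavendra, D. Steurer. 2016. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63(4).

Desai, V. V., V. F. Farias, C. C. Moallemi. 2012. Approximate dynamic programming via a smoothed linear program. *Oper. Res.* 60(3).

Ehlich, H., K. Zeller. 1964. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86.

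Hawkins, J. 2003. A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications. Ph.D. thesis, MIT.

Hoeffding, W. 1951. A combinatorial central limit theorem. *Ann. Math. Statist.* 22(4).

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Minsky, M., S. Papert. 1969. *Perceptrons.* MIT Press.

Nadarajah, S., A. A. Cire. 2025. Self-adapting network relaxations for weakly coupled Markov decision processes. *Management Sci.* 71(2).

Paturi, R. 1992. On the degree of polynomials that approximate symmetric Boolean functions. *Proc. 24th ACM Sympos. Theory Comput.*

Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3).

Sherstov, A. A. 2011. The pattern matrix method. *SIAM J. Comput.* 40(6).

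Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A.

Yan, C., W. Wang, L. Ying. 2024. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
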